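# Sharp Rates in Supervised Outlier Transfer: The Gain from Randomization and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The outliers one wants to detect are hard to collect, so detectors are often trained on outliers from a related source. Kalan and Kpotufe studied this practice in the Neyman–Pearson framework. For VC dimension $d$, transfer exponent $\rho$ and source bias $\Delta$, they obtained the rate $\min\{\Delta+(d/n_S)^{1/(2\rho)},(d/n_T)^{1/2}\}$, with a logarithmic gap between their lower bound and their adaptive upper bound. We prove a single rate formula, tight up to universal constants, that covers both deterministic and randomized decision rules.

- For deterministic rules the formula gives their rate, with no logarithmic gap. When their transfer condition is imposed on randomized rules, **the exponent $1/(2\rho)$ improves to $1/(1+\rho)$**. Our lower bound, for a hardest class of each VC dimension, also matches the logarithmic factor and the dependence on the Type-I slack.
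- At any prescribed confidence level, one procedure attains these rates without knowing the discrepancy between source and target. In expectation this is impossible. In the original setting, **the price of adaptation is of exact order $\sqrt{1+L/d}$**, where $L=\min\{n_T,\log_+(n_S/n_T)\}$. Its leading constant is $1$ when $d\ll L\ll n_T$.

## 1 Introduction

An outlier detector should miss few outliers while raising false alarms at a rate of at most $\alpha$. Data from the common class $\mu_0$ are usually plentiful, whereas data from the target outlier distribution $\mu_{1,T}$ are scarce. It is therefore natural to add $n_S$ outliers from a source $\mu_{1,S}$ to the $n_T$ target outliers, and to ask how much they help.

Kalan and Kpotufe [9] answered this question in terms of a transfer exponent $\rho$ and a bound $\Delta$ on the target excess error of the best source rule. For every class of $0$-$1$ rules with VC dimension $d\ge3$, their Theorem 4.4 bounds the minimax expected excess error from below by a multiple of
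$$\min\Big\{\Delta+(d/n_S)^{\frac1{2\rho}},\ (d/n_T)^{\frac12}\Big\}.\tag{1.1}$$
Their Theorem 4.6 attains (1.1) adaptively, with high probability and up to logarithms. We sharpen and extend this result in three ways.

First, we allow the rules to randomize, as in the classical Neyman–Pearson theory. In ordinary classification, mixing rules cannot lower the optimal risk. Here, a rule that raises an occasional random alarm trades Type-I error for a proportional reduction of *both* Type-II errors. This forces relative errors to transfer, whatever the value of $\rho$ (Section 3). Theorems 4.4 and 4.8 give the following sample sizes for excess error of order $t$. In the table, the Type-I error may exceed $\alpha$ by $\epsilon_0$, we write $y=\max\{t,\epsilon_0\}$, and the transfer coefficient is $1$.

| Rules | Source sample size (if $\Delta\lesssim t$) | or target sample size |
|---|---|---|
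| Deterministic | $d/t^{2\rho}$ | $d/t^2$ |
| Randomized | $\dfrac{d\log(ey/t^\rho)}{y\,t^\rho}$ | $\dfrac{d\log(ey/t)}{y\,t}$ |

For $\rho=3$, for instance, the source sample size drops from $d/t^6$ to at most order $d\log(e/t)/t^4$. In each row the transfer condition and the benchmark refer to the rules of that row, so the second row assumes the condition on a larger set of rules.

Second, we settle the logarithmic gap in the original setting. At a fixed confidence level it can be removed. For the expected error, which is the criterion of the lower bound in [9], every adaptive procedure loses a factor that we determine in Theorem 4.10.

Third, we address the slack. The lower bound of [9] covers $\epsilon_0\le2\alpha/d$, while their procedure uses $\epsilon_0\gtrsim\sqrt{d/n_0}$, where $n_0$ is the number of common-class samples. The two therefore meet only if $n_0\gtrsim d^3/\alpha^2$. We show that a restriction on the slack is unavoidable in a bound that holds for every class. For halfspaces we obtain (1.1) with constant slack and any centrally symmetric $\mu_0$.

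### 1.1 Related Work

Learning under a Type-I constraint goes back to [5, 18], and Rigollet and Tong [16] studied it over convex hulls. Distribution-free rates without transfer are given, up to logarithms, in [10]. Scott [17] established consistency under certain shifts.

The closest work is [9]. We use its setting, its transfer exponent and its paired-point construction. We also use its idea of testing the source solution against the target solution. That idea and the exponent originate with Hanneke and Kpotufe [7], who later developed moduli of transfer for unconstrained prediction [8]. Subsequent work on outlier transfer treats surrogate losses, convex classes and shifts in $\mu_0$ [11, 12]. It gives upper bounds whose source term, under a transfer exponent, is $n_S^{-1/(2\rho)}$. For the convex class of randomized rules, we show that this exponent is not optimal when $\rho>1$.

Mixing with a constant rule is classical, and Kalan, Deng and Hamidi [13] recently used it to remove constraint slack in classification with abstention. The fast rates that we draw from slack are similar in spirit to those that Bousquet and Zhivotovskiy [3] draw from abstention. Our upper bounds rest on the inequality of Li, Long and Srinivasan [14]. Given that inequality, removing the logarithms for deterministic rules at fixed confidence is routine. Our lower bounds combine Assouad's method [19] with the standard second-moment bound for mixtures. Gaining a logarithm by hiding one point among many is a familiar device in PAC learning (see, e.g., [2]).

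The lower bound on adaptation follows the constrained-risk argument of Brown and Low [4]. Armstrong, Kline and Sun [1] study the analogous cost of combining an unbiased estimator with a more precise but possibly biased one. Chakraborty and Maity [6] study it in parametric transfer, where they find it to be at most polylogarithmic for one source.

## 2 Setup

### 2.1 Neyman–Pearson Classification

Let $\mathcal H$ be a class of $0$-$1$ functions on $\mathcal X$ with VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. The associated class of **randomized rules** is
$$\bar{\mathcal H}=\operatorname{conv}(\mathcal H\cup\{\mathbf 1\}).$$
A rule $f\in\bar{\mathcal H}$ flags $x$ as an outlier with probability $f(x)$. Throughout, $\mathcal G$ is either $\mathcal H$ (the *deterministic case*) or $\bar{\mathcal H}$ (the *randomized case*).

The Type-I error of $f$ is $R_0(f)=\mathbb E_{\mu_0}f$. Its Type-II error in domain $D\in\{S,T\}$ is $R_D(f)=\mathbb E_{\mu_{1,D}}(1-f)$. Hats denote empirical versions. We write $c,c'$ for positive universal constants, and $\wedge,\vee$ for minimum and maximum.

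### 2.2 Transfer Learning Setup

**Population setup.** Fix $\alpha\in(0,1/2]$. The problem in domain $D$ is
$$\text{minimize } R_D(f)\ \text{ over } f\in\mathcal G\ \text{ subject to } R_0(f)\le\alpha.\tag{2.1}$$
As in [9], we assume that solutions $f_D^*$ exist, and we take $f_S^*$ to be a source solution with the largest target error. Put
$$\beta_D=R_D(f_D^*),\qquad \Phi_D(f)=R_D(f)-R_D(f_S^*),\qquad \mathcal E(f)=[R_T(f)-\beta_T]_+ .$$

**Finite-sample setup.** Fix $0<\epsilon_0\le r\le1$ and $\delta_0\in(0,1/2]$. A **learner** sees $n_0,n_S,n_T$ independent draws from $\mu_0,\mu_{1,S},\mu_{1,T}$ and returns $\hat f\in\mathcal G$. Whenever (2.1) is feasible, the event
$$V=\{R_0(\hat f)\le\alpha+\epsilon_0\}$$
must have probability at least $1-\delta_0$. Either of $n_S,n_T$ may be zero.

## 3 Comparison of Population Problems

Consider the following qualitative relation between the two problems:
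$$f\in\mathcal G,\quad R_0(f)\le\alpha+r,\quad \Phi_S(f)\le0\quad\Longrightarrow\quad\Phi_T(f)\le0.\tag{3.1}$$
It concerns only rules that do at least as well as $f_S^*$ on the source. In the randomized case it nevertheless controls all other rules.

**Proposition 3.1 (Relative errors transfer).** *Let $\mathcal G=\bar{\mathcal H}$ and assume (3.1). For all $f\in\bar{\mathcal H}$ and $t\ge0$,*
$$R_S(f)\le(1+t)R_S(f_S^*)\quad\Longrightarrow\quad R_T(f)\le(1+t)R_T(f_S^*).$$

*Proof.* The rule $g=(f+t\mathbf 1)/(1+t)$ has $R_D(g)=R_D(f)/(1+t)$ in both domains, so $\Phi_S(g)\le0$. The rule $g'=(1-r)f_S^*+rg$ belongs to $\bar{\mathcal H}$ and satisfies $R_0(g')\le\alpha+r$ and $\Phi_D(g')=r\Phi_D(g)$. Applying (3.1) to $g'$ gives $\Phi_T(g)\le0$. ∎

**Remark 1.** The proposition explains the new exponent. Ignoring logarithms and a term $d/n_S$, empirical risk minimization has source excess error $\sqrt{\beta_Sd/n_S}$. A transfer exponent $\rho$ converts this into a target gap $(\beta_Sd/n_S)^{1/(2\rho)}$. Proposition 3.1 converts it into $\sqrt{d/(\beta_Sn_S)}$. For every $\beta_S$, the smaller of the two is at most $(d/n_S)^{1/(1+\rho)}$.

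## 4 Finite-Sample Results

### 4.1 Outlier Transfer Exponent

**Definition 4.1 ([9, Definition 4.1], applied to $\mathcal G$).** Let $\rho,C\ge1$ and $\omega(t)=t^\rho/C$. The source has *transfer exponent $\rho$ with coefficient $C$* if
$$\omega([\Phi_T(f)]_+)\le[\Phi_S(f)]_+\qquad\text{for all }f\in\mathcal G\text{ with }R_0(f)\le\alpha+r.\tag{4.1}$$

Condition (4.1) implies (3.1). It need not extend from $\mathcal H$ to $\bar{\mathcal H}$. It does extend in Example 1 of [9], by Jensen's inequality, and Appendices A.3 and C.1 give examples in which it holds on $\bar{\mathcal H}$ with $\beta_S>0$.

**Definition 4.2 (Class of distributions).** Let $\mathcal F_{\mathcal G}(\rho,C,\Delta)$ be the set of triples $(\mu_0,\mu_{1,S},\mu_{1,T})$ that satisfy (4.1) and $\mathcal E(f_S^*)\le\Delta$. The minimax risk is
$$\mathfrak M_{\mathcal G}=\inf_{\text{learners }\hat f}\ \sup_{\mathcal F_{\mathcal G}(\rho,C,\Delta)}\mathbb E\,\mathcal E(\hat f).$$

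**Definition 4.3 (The rate).** For $t\in(0,1]$ let $z_S(t)=\omega(t)$, $z_T(t)=t$, and
$$y_D(t)=\begin{cases}z_D(t)&\text{in the deterministic case,}\\ t\vee\epsilon_0&\text{in the randomized case.}\end{cases}$$
For $u\ge0$ put
$$N_D(t;u)=\frac{d\log\big(e\,y_D(t)/z_D(t)\big)+u}{y_D(t)\,z_D(t)} .$$
Let $\varepsilon_D(u)$ be the least $t\in(0,1]$ with $N_D(t;u)\le n_D$, or $1$ if there is none. We omit $u$ when it is zero, and set
$$\psi=\min\{\Delta+\varepsilon_S,\ \varepsilon_T\}.$$
We write $\psi(k)$ for the same quantity with $d$ replaced by $k$.

In the deterministic case,
$$\varepsilon_S=1\wedge(C^2d/n_S)^{\frac1{2\rho}},\qquad\varepsilon_T=1\wedge(d/n_T)^{\frac12}.$$
In the randomized case, up to logarithms,
$$\varepsilon_S\approx1\wedge\Big(\frac{Cd}{n_S}\Big)^{\frac1{1+\rho}}\wedge\Big(\frac{Cd}{\epsilon_0n_S}\Big)^{\frac1\rho},\qquad\varepsilon_T\approx1\wedge\Big(\frac d{n_T}\Big)^{\frac12}\wedge\frac d{\epsilon_0n_T}.$$
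The randomized rate is never larger than the deterministic one, because $x\log(e/x)\le1$ on $(0,1]$.

We will use two elementary facts:
$$N_D(\lambda t;u)\ge N_D(t;u)/\lambda\quad(0<\lambda\le1),\qquad N_D(\varepsilon_D)\ge n_D.\tag{4.2}$$
The first holds because $z_D(\lambda t)\le\lambda z_D(t)$, $y_D$ is nondecreasing and $y_D/z_D$ is nonincreasing. The second follows by continuity.

### 4.2 Minimax Lower Bounds

**Theorem 4.4 (Minimax lower bounds).** *The following hold for all $\rho,C\ge1$, $\Delta\in[0,1]$ and all sample sizes, even if the learner is given $\mu_0$.*

*(i) For every $\mathcal H$ with $d\ge3$, if $r<\alpha$ then $\mathfrak M_{\mathcal H}\ge c\,\psi\big(d\wedge(\alpha/r)\big)$.*

*(ii) Let $\mathcal H$ be the closed halfspaces of $\mathbb R^{d-1}$, $d\ge2$. If $\alpha+r<1/2$, then $\mathfrak M_{\mathcal H}\ge c\,\psi$. This remains true when $\mu_0$ is fixed to be any centrally symmetric distribution.*

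*(iii) For every $d\ge1$ there is a class $\mathcal H$ of VC dimension $d$, depending on no other parameter, such that $\mathfrak M_{\bar{\mathcal H}}\ge c\,\psi$ whenever $\epsilon_0\le1/4$.*

*Here $\psi$ is the deterministic rate in (i) and (ii), and the randomized rate in (iii).*

**Remark 2.** Part (i) with $C=1$ and $r=\epsilon_0=2\alpha/d$ recovers (1.1). The triples used in its proof also make $\alpha$ achievable in the sense of [9].

Two propositions complement the theorem. The first shows that the exponent $1/(1+\rho)$ already occurs for a standard class. The second shows that the dimension in part (i) cannot be increased by more than a constant factor. Both are proved in Appendix C.

**Proposition 4.5.** *Let $\mathcal H$ be the closed halfspaces of $\mathbb R^{k+1}$, $k\ge1$, and let*
$$t=1\wedge\Big(\frac k{800n_S}\Big)^{\frac1{1+\rho}}\wedge\Big(\frac k{800n_T}\Big)^{\frac12}.$$
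*If $\epsilon_0\le\alpha t/8$, then $\mathfrak M_{\bar{\mathcal H}}\ge t/16$. This holds even for learners that know $\mu_0$ and may return any $[0,1]$-valued rule.*

**Proposition 4.6.** *Let $\mathcal H$ be all $0$-$1$ functions on $d$ points, let $\epsilon_0=r<\alpha$, and suppose that $\mu_0$ is given. If $n_S$ and $n_T$ exceed a threshold depending only on $d$ and $r$, then $\mathfrak M_{\mathcal H}\le c'\psi\big(d\wedge(\alpha/r)\big)$.*

### 4.3 Adaptive Rates

Li, Long and Srinivasan [14] proved the following. Consider a class of $0$-$1$ functions with VC dimension at most $d$, and let $a\in(0,1)$, $\nu\in(0,1/e]$ and $u\ge0$. Let $\hat\mu$ be the empirical measure of $n\ge c'(d\log(1/\nu)+u)/(a^2\nu)$ draws from $\mu$. Then, with probability at least $1-e^{-u}$, every $g$ in the class satisfies
$$|\mu g-\hat\mu g|\le a(\mu g+\hat\mu g+\nu).\tag{4.3}$$

**Lemma 4.7.** *There is a universal $K\ge1$ with the following property. Let $0<z\le y\le1$ and $\Lambda(x)=(1+y/16)x+z/16$. If $n\ge K(d\log(ey/z)+u)/(yz)$, then with probability at least $1-e^{-u}$,*
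$$\mu g\le\Lambda(\hat\mu g)\quad\text{and}\quad\hat\mu g\le\Lambda(\mu g)$$
*for every $g$ in the convex hull of the class and the constants $0,1$. Moreover, for every $n\ge1$,*
$$\mathbb E\sup_g|\mu g-\hat\mu g|\le\sqrt{2Kd/n}.\tag{4.4}$$

*Proof.* Inequality (4.3) holds for the constants and is preserved by convex combinations. Take $a=y/48$ and $\nu=z/(ey)$, and rearrange. Choosing $y=z$ shows that the supremum in (4.4) exceeds $\sqrt{K(d+u)/n}$ with probability at most $e^{-u}$. Its second moment is therefore at most $K(d+1)/n$. ∎

From now on assume that
$$n_0\ge K\big(d+\log(1/\delta_0)\big)/\epsilon_0^2.\tag{4.5}$$
Let $\hat{\mathcal G}=\{f\in\mathcal G:\hat R_0(f)\le\alpha+3\epsilon_0/4\}$, and let $\hat f_D$ minimize $\hat R_D$ over $\hat{\mathcal G}$. We set $\hat R_D\equiv0$ if $n_D=0$, and choose $\hat f_D$ arbitrarily if $\hat{\mathcal G}$ is empty.

Given $\delta\in(0,1)$, put $u=\log(1/\delta)$ and $t_D=K\varepsilon_D(u)$. If $t_D<1$, let $\Lambda_D$ be the map of Lemma 4.7 with $y=y_D(t_D)$ and $z=z_D(t_D)$. Powers of $\Lambda_D$ denote compositions. The procedure is:

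> Return $\hat f=\hat f_S$ if $t_T\ge1$ or $\hat R_T(\hat f_S)\le\Lambda_T^2\big(\hat R_T(\hat f_T)\big)$. Otherwise return $\hat f=\hat f_T$.

It does not use $\rho$, $C$, $\Delta$ or $r$.

**Theorem 4.8 (Adaptive upper bound).** *Let $\mathcal H$ be any class of VC dimension $d$, let $\mathcal G\in\{\mathcal H,\bar{\mathcal H}\}$, and assume (4.5). For every triple in $\mathcal F_{\mathcal G}(\rho,C,\Delta)$, with probability at least $1-\delta_0-2\delta$,*
$$R_0(\hat f)\le\alpha+\epsilon_0,\qquad\mathcal E(\hat f)\le\min\{\Delta+K\varepsilon_S(u),\ K\varepsilon_T(u)\}.$$
*In addition, $\hat f_S$ and $\hat f_T$ are learners, and*
$$\mathbb E\,\mathcal E(\hat f_S)\le\Delta+2K\varepsilon_S+\delta_0,\qquad\mathbb E\,\mathcal E(\hat f_T)\le2K\varepsilon_T+\delta_0.\tag{4.6}$$

*Proof.* Lemma 4.7 with $y=z=\epsilon_0$ gives an event $\Omega_0$, of probability at least $1-\delta_0$, on which $|R_0-\hat R_0|\le\epsilon_0/8$ over $\mathcal G$. On $\Omega_0$,
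$$\{f\in\mathcal G:R_0(f)\le\alpha+\epsilon_0/2\}\subset\hat{\mathcal G}\subset\{f\in\mathcal G:R_0(f)\le\alpha+\epsilon_0\}.$$
This proves the Type-I claims.

*One domain.* Suppose that $t_D<1$, and write $t,y,z$ for $t_D,y_D(t_D),z_D(t_D)$. By (4.2), $n_D\ge KN_D(t;u)$. Hence Lemma 4.7 applies to $R_D$ and $\hat R_D$ on an event $\Omega_D$ of probability at least $1-\delta$. Work on $\Omega_0\cap\Omega_D$.

Let $b=0$ in the deterministic case and $b=\epsilon_0/2$ in the randomized case. The rule $(1-b)f_D^*+b\mathbf 1$ belongs to $\hat{\mathcal G}$ and has error $(1-b)\beta_D$. Therefore every $f\in\mathcal G$ with $\hat R_D(f)\le\Lambda_D^2(\hat R_D(\hat f_D))$, including $\hat f_D$ itself, satisfies
$$R_D(f)\le\Lambda_D^3\big(\hat R_D(\hat f_D)\big)\le\Lambda_D^4\big((1-b)\beta_D\big)\le(1+y/2)(1-b)\beta_D+z/2.$$
In the deterministic case $y=z$, and in the randomized case $y/2-b\le t/2$. So such an $f$ has
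$$R_D(f)-\beta_D\le\begin{cases}z&\text{in the deterministic case,}\\ z\vee t\beta_D&\text{in the randomized case.}\end{cases}\tag{4.7}$$

*The two candidates.* For $D=T$, (4.7) gives $\mathcal E(\hat f_T)\le t_T$. By the definition of the procedure it also gives $\mathcal E(\hat f)\le t_T$.

For $D=S$, suppose first that $\Phi_S(\hat f_S)\le\omega(t_S)$. Then (4.1) gives $\Phi_T(\hat f_S)\le t_S$. Otherwise we are in the randomized case and $R_S(\hat f_S)\le(1+t_S)\beta_S$, so Proposition 3.1 gives the same conclusion. Thus $\mathcal E(\hat f_S)\le\Delta+t_S$. Each of these bounds is trivial when the corresponding $t_D$ is at least $1$.

*The test.* If the procedure rejects $\hat f_S$, then on $\Omega_T$,
$$\Lambda_T\big(R_T(\hat f_S)\big)\ge\hat R_T(\hat f_S)>\Lambda_T^2\big(\hat R_T(\hat f_T)\big)\ge\Lambda_T\big(R_T(\hat f_T)\big).$$
Hence $\mathcal E(\hat f)\le\mathcal E(\hat f_S)$ for either outcome of the test. This proves the high-probability bound.

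*Expectations.* We have $N_D(t;u)\le(1+u)N_D(t)$, so (4.2) gives $\varepsilon_D(u)\le(1+u)\varepsilon_D$. The rules $\hat f_D$ do not depend on $u$. Integrating their tail bounds on $\Omega_0$, and using $\mathcal E\le1$ off $\Omega_0$, yields (4.6). ∎

**Corollary 4.9 (Minimax rates).** *Assume (4.5) and $\delta_0\le\psi$. Then $\mathfrak M_{\mathcal G}\le(2K+1)\psi$ for every class. Consequently $\mathfrak M_{\mathcal G}\asymp\psi$, with universal constants, in parts (ii) and (iii) of Theorem 4.4, and in part (i) when $r\le2\alpha/d$.*

The corollary uses whichever of $\hat f_S,\hat f_T$ has the better bound in (4.6), and this choice depends on $(\rho,C,\Delta)$. To measure the cost of not knowing these parameters, define in the deterministic case
$$\Gamma=\inf_{\text{learners }\hat f}\ \sup_{\rho,C\ge1,\ \Delta\in[0,1]}\ \sup_{\mathcal F_{\mathcal H}(\rho,C,\Delta)}\frac{\mathbb E\,\mathcal E(\hat f)}{\psi}.$$

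**Theorem 4.10 (Price of adaptation).** *Let $\mathcal H$ be any class with $d\ge3$. Assume $r\le2\alpha/d$, $n_S,n_T\ge1$, $\delta_0\le\frac12(n_S+n_T)^{-1/2}$ and (4.5). With $L=n_T\wedge\log_+(n_S/n_T)$,*
$$c\sqrt{1+L/d}\ \le\ \Gamma\ \le\ \sqrt{L/d}+c'.$$
*If $L/d\to\infty$ and $L/n_T\to0$, then $\Gamma=(1+o(1))\sqrt{L/d}$.*

**Remark 3.** When $n_T\gg d$, the rate (1.1) can thus be attained adaptively in expectation, up to a constant, if and only if $n_S\le n_Te^{O(d)}$. The proof is in Appendix B.

## 5 Overview of Proof of Theorem 4.4 (Minimax Lower Bounds)

Let $K_1=400\cdot288$ and $t=\psi/(2K_1)$. We have $\psi/2\le\varepsilon_T$ and $\psi/2\le\Delta\vee\varepsilon_S$. By (4.2), $N_T(t)\ge K_1n_T$, and at least one of the following holds:

- **Case A:** $N_S(t)\ge K_1n_S$.
- **Case B:** $t\le\Delta$.

It suffices to show that the minimax risk is at least $t/96$ in each case. In Case A, the source and target share an optimal rule that neither sample can identify. In Case B, the source does not depend on the unknown parameter.

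All the constructions use $k$ binary trees. The nodes of tree $i$ are points $x_{i,\sigma}$, indexed by nonempty binary strings $\sigma$. A parameter $\theta=(\theta_1,\dots,\theta_k)$ selects one infinite path in each tree, and $\theta_i|_\ell$ denotes the first $\ell$ bits of $\theta_i$. For $\ell\ge1$ and $\eta\in[0,1]$, define a distribution on level $\ell$ by
$$P^\ell_{\theta,\eta}(x_{i,\sigma})=\frac{1-\eta\,1\{\sigma=\theta_i|_\ell\}}{k(2^\ell-\eta)},\qquad|\sigma|=\ell.$$

For deterministic rules only level $1$ is needed, and the source is made less informative by giving it a smaller $\eta$. Proposition 3.1 rules this out for randomized rules. For them we use the same $\eta$ in both domains and place the source deeper in the tree. One lemma covers both constructions.

**Lemma 5.1.** *Let the bits of $\theta$ be independent and uniform. Suppose that, for one or both $D\in\{S,T\}$, the data contain $n_D$ draws from $P^{\ell_D}_{\theta,\eta_D}$, where*
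$$n_D\eta_D^2\le k\,\ell_D2^{\ell_D}/400.\tag{5.1}$$
*Suppose that all other data are independent of these draws and of $\theta$. Then any statistics $A_{i,j}\in[0,1]$, with $i\le k$ and $j\in\{0,1\}$, satisfy*
$$\mathbb E\,\frac1k\sum_iA_{i,\theta_i|_1}\ \ge\ \mathbb E\,\frac1{2k}\sum_{i,j}A_{i,j}-\frac18 .$$
*If each draw in domain $D$ is independently replaced, with probability $1-p$, by a fixed point outside the trees, then $n_D$ may be replaced by $pn_D$ in (5.1).*

Appendix A proves the lemma and completes the proof of the theorem.

## Appendix A: Proof of Theorem 4.4 (Minimax Lower Bounds)

In every construction $\mu_0$ does not depend on $\theta$. The indicator $1_V$ is therefore a statistic, and $\mathbb P(V)\ge1/2$.

### A.1 Proof of Lemma 5.1

Fix $i$ and condition on the other paths. Define a reference distribution $P_\circ$ by spreading the mass $1/k$ of tree $i$ uniformly over level $\ell$, leaving the other trees unchanged. With $m=2^\ell$, the density of $P^\ell_{\theta,\eta}$ with respect to $P_\circ$ is $1+g_{\theta_i}$, where $g_{\theta_i}$ vanishes off tree $i$ and
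$$g_{\theta_i}(x_{i,\sigma})=\frac\eta{m-\eta}\big(1-m\,1\{\sigma=\theta_i|_\ell\}\big).$$
For two paths $\theta_i,\theta_i'$, let $I_\ell$ indicate that their first $\ell$ bits agree. Then
$$\mathbb E_\circ[g_{\theta_i}g_{\theta_i'}]=\frac{\eta^2(mI_\ell-1)}{k(m-\eta)^2}\le\frac{4\eta^2}{km}I_\ell .$$
Replacing draws as in the last sentence of the lemma multiplies this inner product by $p$.

Now fix the first bit of $\theta_i$, and let $\theta_i'$ be an independent path with the same first bit, so that $\mathbb P(I_\ell=1)=2^{1-\ell}$. Consider the $\chi^2$-divergence of the resulting law of the data from the reference law. By (5.1) and Cauchy–Schwarz,
$$1+\chi^2\le\mathbb E\exp\Big(\sum_D\frac{\ell_DI_{\ell_D}}{100}\Big)\le1+\sup_{\ell\ge1}2^{1-\ell}(e^{\ell/50}-1)\le1+\frac2{50\log2}\le1+\frac1{16}.$$
The third step uses $e^{\ell/50}-1\le(2^\ell-1)/(50\log2)$, which follows from convexity.

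For either value of the bit, the law of the data is thus within total variation $1/8$ of the reference law. The two laws are within $1/4$ of each other, and this persists after averaging over the other paths. Each is then within $1/8$ of the unconditional law, which is their midpoint. Hence $\mathbb E[A_{i,j}\mid\theta_i|_1=j]\ge\mathbb EA_{i,j}-1/8$. Average over $i$ and $j$. ∎

### A.2 Deterministic rules: parts (i) and (ii)

Call $2k$ distinct points $x_{i,j}$, with $i\le k$ and $j\in\{0,1\}$, a *pairing* for $(\mathcal H,\mu_0)$ if:

- **(P1)** for each $\theta\in\{0,1\}^k$, some $h_\theta\in\mathcal H$ with $R_0(h_\theta)\le\alpha$ flags every $x_{i,1-\theta_i}$ and no $x_{i,\theta_i}$;
- **(P2)** every $h\in\mathcal H$ with $R_0(h)\le\alpha+r$ flags at most $k$ of the points.

**A pairing for (i).** Let $k=\lfloor(d-1)/2\rfloor\wedge(\lceil\alpha/r\rceil-1)$. Then $k\ge\frac14(d\wedge(\alpha/r))$ and $\alpha/k>r$. Take $2k+1$ shattered points. Let $\mu_0$ give mass $\alpha/k$ to each of $2k$ of them and mass $1-2\alpha$ to the last. Shattering gives (P1), and $\alpha/k>r$ gives (P2).

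**A pairing for (ii).** Place the center of symmetry at the origin. Let $k=d-1$, $x_{i,j}=(-1)^j\lambda e_i$, and
$$h_\theta(x)=1\Big\{\sum_i(-1)^{1-\theta_i}\langle x,e_i\rangle\ge\lambda\Big\}.$$
For large $\lambda$ we have $\mu_0(\|x\|_1\ge\lambda)\le\alpha$, which gives (P1). A closed halfspace containing both points of a pair contains the origin. It then contains $x$ or $-x$ for every $x$, so its $\mu_0$-mass is at least $1/2$. This gives (P2).

Dividing the dimension by at most $4$ changes the deterministic rate by a factor of at most $2$. It therefore suffices to carry out the reduction of Section 5 with $k$ in place of $d$.

**The distributions.** Let $U$ be uniform on the pairing, and let $U_\theta$ be uniform on the points $x_{i,1-\theta_i}$. For $s\in(0,1]$ put $Q_{\theta,s}=(1-s)U+sU_\theta$. This equals $P^1_{\theta,\eta}$ with $\eta=2s/(1+s)\le2s$, so (5.1) holds if
$$n_Ds^2\le k/800.\tag{A.1}$$
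Write $g(h)=\mathbb E_U(1-h)-1/2$ and $a_\theta(h)=\mathbb E_{U_\theta}(1-h)$. Under $Q_{\theta,s}$, the Type-II error of $h$ minus that of $h_\theta$ is
$$(1-s)g(h)+s\,a_\theta(h).\tag{A.2}$$
By (P2), $g(h)\ge0$ whenever $R_0(h)\le\alpha+r$. The solutions under $Q_{\theta,s}$ are thus exactly the feasible rules that agree with $h_\theta$ on the pairing. In both cases we take $\mu_{1,T}=Q_{\theta,t}$.

**Case A.** Take $\mu_{1,S}=Q_{\theta,s}$ with $s=\omega(t)$. Then $\mathcal E(f_S^*)=0$, and (4.1) follows from
$$\omega\big((1-t)g+ta\big)\le(1-s)g+sa\qquad\text{for }(g,a)\in[0,1]^2.$$
The left side is convex and the right side is linear, so it is enough to check the four corners. There is equality at $(0,0)$ and $(0,1)$. At $(1,1)$ we have $\omega(1)\le1$. At $(1,0)$ we have $\omega(1-t)\le1-t\le1-s$.

**Case B.** Take $\mu_{1,S}=Q_{0,t}$, where $0$ is the all-zero parameter. Then $\mathcal E(f_S^*)=t\,a_\theta(h_0)\le\Delta$. Comparing pair by pair gives $a_\theta(h)-a_\theta(h_0)\le a_0(h)$. Hence $\Phi_T\le\Phi_S$, which implies (4.1) because $\omega(x)\le x$ on $[0,1]$.

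**The risk.** Since $N_D(t)=k/z_D(t)^2$, every sample that depends on $\theta$ satisfies (A.1). Apply Lemma 5.1 with $A_{i,j}=1_V\,(1-\hat f(x_{i,1-j}))$. By (P2) and (A.2),
$$\mathbb E\,\mathcal E(\hat f)\ge t\,\mathbb E[1_Va_\theta(\hat f)]\ge t\Big(\frac{\mathbb P(V)}2-\frac18\Big)\ge\frac t8.\qquad∎$$

### A.3 Randomized rules: part (iii)

**The class.** Let $\mathcal X$ consist of $d$ infinite binary trees and one further point $x_*$. Let $h_\theta$ vanish exactly at $x_*$ and on the paths $\theta_1,\dots,\theta_d$, and let $\mathcal H$ be the set of all $h_\theta$.

Two nodes of one tree cannot be shattered. Either no path contains both, or every path through one of them contains the other. The nodes $x_{1,0},\dots,x_{d,0}$ are shattered, so the VC dimension is $d$.

For $f\in\bar{\mathcal H}$ put
$$b=f(x_*),\qquad a_\ell(f,\theta)=\frac1d\sum_if(x_{i,\theta_i|_\ell}).$$
The following facts hold on $\mathcal H\cup\{\mathbf 1\}$, and hence on $\bar{\mathcal H}$:
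$$f\ge b,\qquad\sum_{|\sigma|=\ell}\big(1-f(x_{i,\sigma})\big)=1-b,\qquad a_\ell(f,\theta)\le a_{\ell+1}(f,\theta).\tag{A.3}$$
Let $y=t\vee\epsilon_0$, $\eta=1\wedge32y$ and $w_\ell=\eta/(2^\ell-\eta)$. By (A.3), under $P^\ell_{\theta,\eta}$ the Type-II error of $f$ minus that of $h_\theta$ is
$$w_\ell\big(a_\ell(f,\theta)-b/\eta\big).\tag{A.4}$$

**The levels.** The sequence $w_\ell$ decreases to zero, with $w_1\ge t/2$ and $w_{\ell+1}\ge w_\ell/3$. Let $\ell_T$ be the least $\ell\ge1$ with $w_\ell\le t$. Let $\ell_S$ be the greatest $\ell\ge\ell_T$ with $w_\ell\ge w_{\ell_T}\omega(t)/t$, which exists because $\omega(t)\le t$. Writing $w_D=w_{\ell_D}$, we have
$$t/3\le w_T\le t,\qquad w_T\,\omega(t)/t\le w_S\le3\omega(t).\tag{A.5}$$
In both domains $w_D\le3z_D(t)$, so $2^{\ell_D}\ge\eta/(3z_D(t))$. Since $y\le\eta$, this also gives $\log(ey/z_D(t))\le\log(3e\,2^{\ell_D})\le3\ell_D$. Therefore
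$$\frac{d\,\ell_D2^{\ell_D}}{\eta^2}\ge\frac{d\log(ey/z_D(t))}{9\eta\,z_D(t)}\ge\frac{N_D(t)}{288}.$$
Thus $N_D(t)\ge K_1n_D$ implies (5.1) with $k=d$.

**The distributions.** Let $\mu_0$ give mass $\alpha/(d(2^{\ell_T}-1))$ to each node of level $\ell_T$. These masses total at most $2\alpha\le1$, and the remainder goes to $x_*$. Then $R_0(f)=\alpha+(1-\alpha)b$, so $f$ is feasible exactly when $b=0$. In both cases take $\mu_{1,T}=P^{\ell_T}_{\theta,\eta}$. By (A.4), $h_\theta$ solves the target problem.

**Case A.** Take $\mu_{1,S}=P^{\ell_S}_{\theta,\eta}$. Every source solution has $b=a_{\ell_S}=0$, and so $a_{\ell_T}=0$. Hence $\mathcal E(f_S^*)=0$. By (A.3) and (A.4), every $f\in\bar{\mathcal H}$ satisfies
$$\Phi_T(f)/w_T\le1\wedge\big(\Phi_S(f)/w_S\big).$$
If $\Phi_T(f)>0$, then $\Phi_T(f)\le t$, and convexity of $\omega$ together with (A.5) gives
$$\omega(\Phi_T(f))\le\frac{\omega(t)}t\Phi_T(f)\le\frac{w_S}{w_T}\Phi_T(f)\le\Phi_S(f).$$
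This proves (4.1) for every $r$.

**Case B.** Take $\mu_{1,S}=P^{\ell_T}_{0,\eta}$. Every source solution agrees with $h_0$ on level $\ell_T$, so $\mathcal E(f_S^*)\le w_T\le\Delta$. Comparing tree by tree gives
$$a_{\ell_T}(f,\theta)-a_{\ell_T}(h_0,\theta)\le a_{\ell_T}(f,0).$$
Hence $\Phi_T\le\Phi_S$, and (4.1) holds.

**The risk.** On $V$, the output has $b\le2\epsilon_0\le1/2$. By the choice of $\eta$, it also has $b(1-\eta)/\eta\le1/16$. Set $A_{i,j}=(\hat f(x_{i,j})-b)/(1-b)$ on $V$, and $A_{i,j}=0$ elsewhere. By (A.3), $A_{i,j}\in[0,1]$ and $A_{i,0}+A_{i,1}=1_V$.

Let $\bar A=\frac1d\sum_iA_{i,\theta_i|_1}$. Lemma 5.1 gives $\mathbb E\bar A\ge\mathbb P(V)/2-1/8\ge\mathbb P(V)/4$. On $V$,
$$\frac{\mathcal E(\hat f)}{w_T}\ge a_1(\hat f,\theta)-\frac b\eta=(1-b)\bar A-\frac{b(1-\eta)}\eta\ge\frac{\bar A}2-\frac1{16}.$$
Therefore $\mathbb E\,\mathcal E(\hat f)\ge w_T\mathbb P(V)/16\ge t/96$. ∎

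## Appendix B: Proof of Theorem 4.10 (Price of Adaptation)

### B.1 Upper bound

The assumption on $\delta_0$ gives $\delta_0\le\psi$ for all $(\rho,C,\Delta)$. If $n_S\le n_T$, then $\psi=\varepsilon_T$, and by (4.6) the learner $\hat f_T$ has ratio at most $2K+1$. By (4.6) and $\mathcal E\le1$, the learner $\hat f_S$ always has ratio at most $(2K+1)\vee\sqrt{n_T/d}$. This settles the cases $n_T\le d$ and $L=n_T$. We may thus assume that $d\le n_T\le n_S$ and $L=\log(n_S/n_T)$.

Let
$$Z=\sup_{h,h'\in\mathcal H}\big[(\hat R_T-R_T)(h)-(\hat R_T-R_T)(h')\big],\qquad\tau=\big(3\sqrt K+\sqrt{L/d}\big)\varepsilon_T.$$
By (4.4), $\mathbb EZ\le3\sqrt K\varepsilon_T$. Changing one observation changes $Z$ by at most $2/n_T$. The bounded differences inequality [15] therefore gives $\mathbb P(Z>\mathbb EZ+x)\le e^{-n_Tx^2/2}$ for $x\ge0$. In particular $\mathbb P(Z>\tau+x)\le e^{-L/2}e^{-n_Tx^2/2}$, and
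$$\mathbb E[Z\,1\{Z>\tau\}]\le e^{-L/2}\big(\tau+2/\sqrt{n_T}\big)\le\big(\sqrt{L/d}+3\sqrt K+2\big)\varepsilon_S.\tag{B.1}$$
The last step uses $e^{-L/2}\varepsilon_T=\sqrt{d/n_S}\le\varepsilon_S$.

Return $\hat f=\hat f_S$ if $\hat R_T(\hat f_S)\le\hat R_T(\hat f_T)+\tau$, and $\hat f=\hat f_T$ otherwise. On $\Omega_0$ we have $\mathcal E(\hat f_T)\le Z$ and $\mathcal E(\hat f)\le\tau+Z$. If $Z\le\tau$ and $\hat f_S$ is rejected, then $R_T(\hat f_T)<R_T(\hat f_S)$. So on $\Omega_0$,
$$\mathcal E(\hat f)\le\min\big\{\mathcal E(\hat f_S)+Z\,1\{Z>\tau\},\ \tau+Z\big\}.$$
Taking expectations and using (4.6) and (B.1) gives $\mathbb E\,\mathcal E(\hat f)\le(\sqrt{L/d}+c')\psi$.

### B.2 Lower bound

Theorem 4.4(i) gives $\Gamma\ge c$, so assume $L\ge1$. Take three shattered points with $\mu_0$-masses $\alpha,\alpha,1-2\alpha$. Since $r<\alpha$, the first two points $x_0,x_1$ form a pairing with $k=1$.

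Fix $\xi\in[1/2,\sqrt{n_T}/2]$, and put $s=1/(2\sqrt{n_T})$ and $v=\xi/\sqrt{n_T}$. Thus $s\le v\le1/2$. Consider two laws of the data, both with source $Q_{0,s}$.

- Under $\mathbb P$ the target is $Q_{0,s}$. This triple lies in $\mathcal F_{\mathcal H}(1,1,0)$, for which $\psi\le\sqrt{d/n_S}$.
- Under $\mathbb P'$ the target is $Q_{1,v}$. This triple lies in $\mathcal F_{\mathcal H}(1,1,1)$, for which $\psi\le\sqrt{d/n_T}$.

To check (4.1) for the second triple, note that $f_S^*$ flags only $x_1$. Flagging only $x_0$ gives $\Phi_T=-v$. Flagging neither point gives $\Phi_T=(1-v)/2\le(1+s)/2=\Phi_S$.

Suppose that a learner has worst-case ratio $\gamma$, and let $B=V\cap\{\hat f(x_0)=1\}$. Under $\mathbb P$, its excess error on $B$ is $s$. Under $\mathbb P'$, its excess error on $V\setminus B$ is at least $v$. Hence
$$\mathbb P(B)\le2\gamma\sqrt d\,e^{-L/2},\qquad\mathbb P'(B)\ge1-\delta_0-\gamma\sqrt d/\xi.\tag{B.2}$$

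Under $\mathbb P'$, the log-likelihood ratio $\log(d\mathbb P'/d\mathbb P)$ is a sum of $n_T$ independent two-valued terms. The mean of each term is a Bernoulli Kullback–Leibler divergence, which by Taylor's theorem is at most $(s+v)^2/(2(1-v^2))$. The range of each term is $\log\frac{1+v}{1-v}+\log\frac{1+s}{1-s}\le4(s+v)$, so its standard deviation is at most $2(s+v)$.

For $\kappa\in(0,1)$ let
$$\lambda=\frac{(\xi+1/2)^2}{2(1-v^2)}+\frac{2\xi+1}{\sqrt\kappa}.$$
By Chebyshev's inequality, the log-likelihood ratio exceeds $\lambda$ with $\mathbb P'$-probability at most $\kappa$. So $\mathbb P'(B)\le e^\lambda\mathbb P(B)+\kappa$. Combining this with (B.2) gives
$$\gamma\ge\frac\xi{\sqrt d}\cdot\frac{1-\delta_0-\kappa}{1+2\xi e^{\lambda-L/2}}.$$

Take $\xi=\sqrt L/2$ and $\kappa=1/4$. Then $\lambda\le L/6+O(\sqrt L)$, so the last denominator is bounded by a universal constant. This gives $\Gamma\ge c\sqrt{L/d}$.

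Finally, suppose that $L/d\to\infty$ and $L/n_T\to0$. Fix $\kappa$ and take $\xi=(1-\kappa)\sqrt L$, which eventually lies in the permitted range. Then $v\to0$, $\delta_0\to0$ and $\lambda=(1-\kappa)^2L/2+o(L)$, so the denominator tends to $1$. Thus $\liminf\Gamma\sqrt{d/L}\ge(1-\kappa)^2$. Let $\kappa\to0$ and combine with the upper bound. ∎

## Appendix C: Proofs of Propositions 4.5 and 4.6

### C.1 Proof of Proposition 4.5

Let $x_{i,j}=(-1)^je_i$ for $i\le k$, and let $o$ be the origin. Define $U$, $Q_{\theta,t}$, $g$ and $a_\theta$ as in Appendix A.2. With $p=t^{\rho-1}$, take
$$\mu_0=2\alpha U+(1-2\alpha)\delta_{e_{k+1}},\qquad\mu_{1,T}=Q_{\theta,t},\qquad\mu_{1,S}=(1-p)\delta_o+p\,Q_{\theta,t}.$$
Let
$$h_\theta(x)=1\Big\{\sum_{i\le k}(-1)^{1-\theta_i}\langle x,e_i\rangle\ge\langle x,e_{k+1}\rangle\Big\}.$$
On the supports, this halfspace flags exactly $o$ and the points $x_{i,1-\theta_i}$. In particular $R_0(h_\theta)=\alpha$.

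Every $[0,1]$-valued $f$ satisfies $g(f)\ge-(R_0(f)-\alpha)/(2\alpha)$. With $q=1-f(o)$, its Type-II errors minus those of $h_\theta$ are
$$\phi_T=(1-t)g(f)+t\,a_\theta(f),\qquad\phi_S=(1-p)q+p\,\phi_T.$$
Feasible rules have $\phi_T\ge0$. So $h_\theta$ solves both problems, every source solution solves the target problem, and $\Phi_D=\phi_D$.

A halfspace containing $o$ contains a point of each pair, so it has $g\le0$ and $\Phi_T\le t$. The same holds for $\mathbf 1$. By linearity, $\Phi_T\le t+(1-t)q$ on $\bar{\mathcal H}$. When $\Phi_T\ge0$, the point $(q,\Phi_T)$ therefore lies in the convex hull of $(0,0)$, $(1,0)$, $(0,t)$ and $(1,1)$. The convex inequality $\Phi_T^\rho\le(1-p)q+p\,\Phi_T$ holds at these four points. This proves (4.1).

Let $\zeta=\epsilon_0/(2\alpha)\le t/16$, so that $g(\hat f)\ge-\zeta$ on $V$. The choice of $t$ gives $pn_St^2\le k/800$ and $n_Tt^2\le k/800$. Lemma 5.1, with the statistics of Appendix A.2, yields $\mathbb E[1_Va_\theta(\hat f)]\ge1/8-\zeta$. Hence
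$$\mathbb E\,\mathcal E(\hat f)\ge t(1/8-\zeta)-(1-t)\zeta=t/8-\zeta\ge t/16.\qquad∎$$

### C.2 Proof of Proposition 4.6

Fix one domain, with error $R$, optimal value $\beta$ and sample size $n$. Call $x$ *heavy* if $\mu_0(x)>r/2$, and *light* otherwise. Split $R=R^{\rm hv}+R^{\rm lt}$ according to the type of the missed point. Greedily partition the light points into at most $3/r$ groups, each of $\mu_0$-mass at most $r$.

Let $\gamma=1+r/16$, and let $\tilde h$ minimize $\hat R^{\rm hv}+\hat R^{\rm lt}/\gamma$ subject to $R_0\le\alpha$. Obtain $\hat h$ from $\tilde h$ by also flagging the group that lowers $\hat R^{\rm lt}$ the most, if there are any light points. Then $R_0(\hat h)\le\alpha+r$, and
$$\hat R^{\rm lt}(\hat h)\le(1-r/3)\hat R^{\rm lt}(\tilde h)\le\hat R^{\rm lt}(\tilde h)/\gamma^2.$$

Let $W$ be the supremum of $|R^{\rm hv}-\hat R^{\rm hv}|$ over feasible rules. A feasible rule flags at most $2\alpha/r$ heavy points, so the relevant class has VC dimension at most $2k$, where $k=d\wedge(\alpha/r)$. By (4.4), $\mathbb EW\le2\sqrt{Kk/n}$.

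For large $n$, apply Lemma 4.7 to the light parts with $y=r$, $u=\log n$ and $z=3Kd\log n/(rn)$. With probability at least $1-1/n$,
$$R(\hat h)\le\hat R^{\rm hv}(\tilde h)+\hat R^{\rm lt}(\tilde h)/\gamma+W+z/16\le\beta+2W+z/8.$$
The second inequality compares $\tilde h$ with a solution of (2.1). Hence $\mathbb E[R(\hat h)-\beta]_+\le c'\sqrt{k/n}$ once $n$ exceeds a threshold depending only on $d$ and $r$.

Applied to the target sample, this bounds $\mathbb E\,\mathcal E(\hat h)$ by $c'\sqrt{k/n_T}$. Applied to the source sample, it combines with (4.1) and Jensen's inequality to give the bound $\Delta+(c'C\sqrt{k/n_S})^{1/\rho}$. Choosing the sample with the better bound proves the proposition. ∎
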